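# Sharp Variance Reduction in Multivariate Local Linear Regression under a Worst-Case $L^p$ Bias Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Peng (2006) combined local linear estimates at nearby points so that the asymptotic bias at an interior point is unchanged and, for standard kernels and $d$ covariates, the asymptotic variance is multiplied by $(5/16)^d$ at best. We show that a finite combination on a fixed grid can retain the same bias and achieve the factor $(Cd^{-a_p})^d$, where $a_p=\pi^{-1}\arccos|1-2/p|$ and $1<p<\infty$. At the same time its worst-case $L^p$ bias, over functions whose Laplacian is bounded in $L^p$, exceeds that of the local linear estimator by at most any prescribed factor $\kappa>1$. Under this constraint no linear combination has a better exponent. The best relative efficiency is therefore of order $d^{4a_p}$, whereas the earlier efficiencies are bounded in $d$. For $p=2$ the exact infimum of the variance is given by Pinsker's filter, and we approach it by finite combinations, also when $\kappa=1$. The expansions are for large samples with $d$ fixed, and the number of local fits is not optimized.

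*AMS subject classification:* 62G08; 62G20; 42B15

**Keywords.** Fourier multiplier, heat semigroup, kernel smoothing, local linear regression, relative efficiency, variance reduction.

## 1 Introduction

Local linear fitting is a standard way to estimate a regression surface, and its main weakness in several dimensions is its variance. Consider the model

$$Y_i=m(X_i)+\nu^{1/2}(X_i)\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $X_i\in\mathbb R^d$ are i.i.d. with density $f$, and the errors are i.i.d., independent of the design, with mean zero and unit variance. Let $k(u)=\prod_{j=1}^dK(u_j)$ be a product kernel and $H=h\,\mathrm{diag}\{b_1,\dots,b_d\}$, with fixed $b_j>0$. The local linear estimator $\widehat m(x;h)$ is the intercept $c_0$ in the solution of

$$\min_{c_0,c_1}\sum_{i=1}^n\{Y_i-c_0-c_1^T(X_i-x)\}^2\,k\{H^{-1}(X_i-x)\}.$$

Write $\mathcal X=(X_1,\dots,X_n)$ and $B=\mathrm{diag}\{b_1^2,\dots,b_d^2\}$, let $M_2$ be the Hessian of $m$, and put

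$$\tau=\tfrac12\int s^2K(s)\,ds,\qquad R(K)=\int K^2(s)\,ds,\qquad \sigma_n^2(x)=\frac{\nu(x)}{nh^df(x)\prod_j b_j}.$$

At an interior point, Ruppert and Wand (1994) obtained

$$\mathrm E\{\widehat m(x;h)-m(x)\mid\mathcal X\}=\tau h^2\,\mathrm{tr}\{BM_2(x)\}+o_P(h^2), \tag{1.2}$$

$$\mathrm{Var}\{\widehat m(x;h)\mid\mathcal X\}=\sigma_n^2(x)\{R(K)^d+o_P(1)\}. \tag{1.3}$$

Cheng and Peng (2006, Theorem 1) showed that quadratic interpolation of $3^d$ estimates on a grid preserves (1.2) and lowers the constant in (1.3), except at the grid points. For standard kernels the reduction factor is $(5/8)^d$ at best, and an averaged version reaches $(5/16)^d$. The univariate theory is in Cheng, Peng and Wu (2007). Choi and Hall (1998) combined estimates to reduce bias instead. Young, Shah and Samworth (2026) reduced variance by a nonlinear method that adapts to the error distribution, with a gain when the errors are not Gaussian.

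Preserving (1.2) does not by itself limit the variance, because (1.2) concerns one fixed function. Gains of this kind can be paid for by a larger bias at other functions; see Brown, Low and Zhao (1997) and Tsybakov (2009, Chapter 1). We therefore ask how small the variance can be when (1.2) is preserved and the worst-case integrated bias is also controlled.

Our main result, Theorem 2, answers this for $L^p$ bias, $1<p<\infty$, among linear combinations of local linear estimates. When the worst-case bias may increase by a factor $\kappa>1$, however close to one, the best reduction factor lies between $(cd^{-a_p})^d$ and $(Cd^{-a_p})^d$. It is thus superexponentially small in $d$. Theorem 3 gives the exact constant for $p=2$. It implies that, in every dimension, each estimator of Cheng and Peng can be replaced by one with the same asymptotic bias, no larger worst-case $L^2$ bias, and strictly smaller average variance.

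The extremal filter for $p=2$, and the calculation identifying it, are due to Pinsker (1980). Cline (1988) also improved kernels through their Fourier transforms. Our contribution for $p=2$ is to approach this filter by finitely many local linear fits with both bias constraints holding exactly. For $p\ne2$ the construction and the lower bound both appear to be new. They rest on the behavior of the heat semigroup at complex times, studied by Weissler (1979), Epperson (1989) and Liskevich and Perel'muter (1995).

Section 2 defines the estimators and states the results. Section 3 treats bandwidth selection, and Section 4 compares efficiencies and discusses limitations. The proofs are in Section 5.

## 2 Methodology

### 2.1 Combinations and Their Worst-Case Bias

A *rule* $w$ consists of a pilot factor $\eta\in(0,1]$, weights $w_1(y),\dots,w_N(y)$, and nodes $t_1(y),\dots,t_N(y)\in\mathbb R^d$. The weights and nodes are bounded measurable functions of $y\in\mathbb R^d$, periodic under a rectangular lattice. For every $y$ they satisfy

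$$\sum_jw_j=1,\qquad\sum_jw_jt_j=0,\qquad\sum_jw_jt_jt_j^T=2\tau(1-\eta^2)I. \tag{2.1}$$

The corresponding estimator is

$$\widetilde m_w(x)=\sum_{j=1}^Nw_j(y)\,\widehat m\{x+Ht_j(y);\eta h\},\qquad y=H^{-1}x.$$

We call $w$ a *fixed-grid rule* if $y+t_j(y)\in\delta\mathbb Z^d$ for some $\delta>0$ and all $j$ and $y$. The local fits are then computed once, on a grid. We call $w$ a *moving rule* if it does not depend on $y$. Up to the choice of origin, all three estimators of Cheng and Peng are rules with $\eta=1$. Their first method uses a fixed rectangular grid, and the other two are moving rules.

With $k_\eta(u)=\eta^{-d}k(u/\eta)$, define

$$L_y(u)=\sum_jw_j(y)k_\eta\{u-t_j(y)\},\qquad V_w(y)=\int L_y^2(u)\,du.$$

Let $\bar V_w$ be the average of $V_w$ over a period cell. For a symmetric density $K$, (2.1) gives

$$\int L_y(u)\,du=1,\qquad\int uL_y(u)\,du=0,\qquad\int uu^TL_y(u)\,du=2\tau I. \tag{2.2}$$

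Put $Tg(y)=\int L_y(u)g(y+u)\,du$. The *worst-case bias factor* of the rule is

$$\beta_p(w)=\sup_{0\ne g\in C_c^\infty}\frac{\|Tg-g\|_p}{\tau\|\Delta g\|_p}, \tag{2.3}$$

where $\Delta$ is the Laplacian. We use the same notation for any kernel, or family of kernels, satisfying (2.2).

Taking $g(\epsilon\,\cdot)$ with $\epsilon\to0$ in (2.3) shows that $\beta_p\ge1$ for every rule, including the local linear estimator itself. That estimator has $\beta_2=1$, because the Fourier transform $\hat k$ satisfies $0\le1-\hat k(\xi)\le\tau|\xi|^2$.

We use the following conditions.

(A1) $K$ is a bounded, compactly supported, symmetric probability density.

(A2) $f$ and $\nu$ are continuous and positive at $x$. Near $x$, $m$ has second derivatives, and they are continuous at $x$.

(A3) $h\to0$ and $nh^d\to\infty$.

These are the conditions of Cheng and Peng at an interior point, with the usual normalization of $K$ made explicit and without differentiability of $f$.

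**Theorem 1.** Let $w$ be any rule.

(i) Under (A1)–(A3), as $n\to\infty$,

$$\mathrm E\{\widetilde m_w(x)-m(x)\mid\mathcal X\}=\tau h^2\,\mathrm{tr}\{BM_2(x)\}+o_P(h^2), \tag{2.4}$$

$$\mathrm{Var}\{\widetilde m_w(x)\mid\mathcal X\}=\sigma_n^2(x)\{V_w(H^{-1}x)+o_P(1)\}. \tag{2.5}$$

(ii) Assume (A1), that $K$ is continuous almost everywhere, and that $h\to0$ and $nh^d/\log n\to\infty$. Let $D$ be a compact set with nonempty interior, near which $f$ is continuous and positive, and let $1<p<\infty$. Then $\beta_p(w)$ is the smallest $\kappa$ such that, for every $M<\infty$,

$$\big\|\mathrm E\{\widetilde m_w-m\mid\mathcal X\}\big\|_{L^p(D)}\le\kappa\,\tau h^2\,\|\mathrm{tr}(BM_2)\|_p+o_P(h^2) \tag{2.6}$$

holds uniformly over $m\in C_c^2(\mathbb R^d)$ with $\sup_z\|M_2(z)\|\le M$.

The uniformity in (2.6) covers functions that oscillate on the scale of the bandwidth, about which (2.4) says nothing.

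### 2.2 Fixed Grids – The Sharp Order

For $1<p<\infty$ let

$$a_p=\frac1\pi\arccos\Big|1-\frac2p\Big|.$$

For example, $a_2=1/2$ and $a_4=a_{4/3}=1/3$. The following is the main theorem.

**Theorem 2.** Let $1<p<\infty$. There are constants $0<c_p\le C_p<\infty$, depending only on $p$, such that the following holds for every $d\ge1$, every $K$ satisfying (A1), and every $\kappa>1$.

(i) There is a fixed-grid rule $w$ with $\beta_p(w)\le\kappa$ and

$$\sup_yV_w(y)\le\Big(\frac{C_p}{\sqrt{\kappa\tau}\;d^{a_p}}\Big)^d. \tag{2.7}$$

(ii) Every rule $w$ with $\beta_p(w)\le\kappa$ satisfies

$$\bar V_w\ge\Big(\frac{c_p}{\sqrt{\kappa\tau}\;d^{a_p}}\Big)^d. \tag{2.8}$$

The rule in (i) depends only on $d$, $K$, $p$ and $\kappa$. By Theorem 1 it has the bias (1.2), and its variance constant obeys (2.7) at every location, including the grid points. The constant $C_p$ does not deteriorate as $\kappa\downarrow1$.

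The proof of (ii) uses neither (2.1) nor the local linear form. It applies to every periodic, uniformly bounded family of kernels with a common compact support.

### 2.3 Moving Nodes – The Exact Constant for $p=2$

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and put

$$V_d(\kappa)=\frac1{(2\pi)^d}\int(1-\kappa\tau|\xi|^2)_+^2\,d\xi=\frac{8v_d}{(d+2)(d+4)}\,(4\pi^2\kappa\tau)^{-d/2}.$$

**Theorem 3.** Assume (A1), and let $d\ge1$ and $\kappa\ge1$.

(i) Every rule with $\beta_2(w)\le\kappa$ has $\bar V_w>V_d(\kappa)$.

(ii) For every $\epsilon>0$ there is a moving rule with $\eta=1$, $\beta_2(w)\le\kappa$ and $V_w\le V_d(\kappa)+\epsilon$. If $\kappa>1$, there is also a fixed-grid rule with $\eta=1$ satisfying these bounds for all $y$.

Every rule has $1\le\beta_2(w)<\infty$, by Lemma 1 below. Applying Theorem 3 with $\kappa=\beta_2(w)$ gives the following.

**Corollary 1.** Assume (A1). Let $w$ be any rule, for instance any estimator of Cheng and Peng (2006), in any dimension and with any bin widths. Then there is a moving rule $w'$ with $\eta=1$, $\beta_2(w')\le\beta_2(w)$ and $V_{w'}<\bar V_w$.

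## 3 Bandwidth Selection

Suppose that $\mathrm{tr}\{BM_2(x)\}\neq0$. For a moving rule with variance constant $V$, Theorem 1 gives the asymptotic conditional mean squared error

$$\tau^2h^4\,\mathrm{tr}\{BM_2(x)\}^2+\sigma_n^2(x)V.$$

If $h_0$ minimizes this expression for the local linear estimator, the minimizer for the rule is

$$h=\{V/R(K)^d\}^{1/(d+4)}h_0. \tag{3.1}$$

The multiplier is known and does not depend on $x$, so the bandwidth adjustment of Cheng and Peng carries over. For a fixed-grid rule, taking $V=\sup_yV_w(y)$ minimizes an upper bound on the asymptotic error.

## 4 Comparisons

### 4.1 Relative Efficiencies

With the bandwidth (3.1), the efficiency relative to the local linear estimator is

$$\mathrm{Eff}=\{R(K)^d/V\}^{4/(d+4)}.$$

A variance factor $(5/16)^d$ gives $\mathrm{Eff}<(16/5)^4$ in every dimension. By Theorem 2, for fixed $K$, $p$ and $\kappa>1$, the supremum of the efficiency under $\beta_p\le\kappa$ lies between two constant multiples of $d^{4a_p}$. For $p=2$ and $\kappa\ge1$, Theorem 3 and Stirling's formula show that it is asymptotic to

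$$R(K)^4(2\pi\kappa\tau/e)^2\,d^2,\qquad d\to\infty.$$

For a numerical comparison take the Epanechnikov kernel, with $\tau=1/10$ and $R(K)=3/5$. Consider the averaged estimator of Cheng and Peng with unit bin widths, the default recommended by Cheng, Peng and Wu (2007). Its variance formula gives the factor $0.781^d$. The Fourier transform of its equivalent kernel equals $0.4445$ at $\xi=(2,0,\dots,0)^T$, so its worst-case bias factor is

$$\beta_2\ge(1-0.4445)/0.4>1.38.$$

Table 1 compares it with the limits approached in Theorem 3.

**Table 1.** Asymptotic relative efficiencies for the Epanechnikov kernel.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Averaged estimator ($\beta_2>1.38$) | 1.22 | 1.39 | 1.53 | 1.64 | 1.73 | 2.03 | 2.28 |
| Theorem 3, $\kappa=1.38$ | 1.24 | 1.52 | 1.83 | 2.16 | 2.53 | 4.78 | 11.36 |
| Theorem 3, $\kappa=1$ | 1.09 | 1.23 | 1.39 | 1.57 | 1.77 | 3.02 | 6.64 |

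The first row is recomputed from the variance formula. It differs from the table in Cheng and Peng (2006), and agrees for $d=1$ with the value 1.22 reported by Cheng, Peng and Wu (2007).

### 4.2 The Case $p=\infty$

The exponent $a_p$ tends to zero as $p\to\infty$, and superexponential reduction is indeed impossible under a constraint on the worst-case pointwise bias. Suppose that $\beta_\infty(w)\le\kappa$, and let $\bar L$ be the average of $L_y$ over a period cell. Take

$$g(u)=(1-|u|^2/r^2)_+^3,\qquad r^2=12\kappa\tau d.$$

Then $|\Delta g|\le6d/r^2$, so (5.3) below gives $\int\bar Lg\ge1/2$. Since $\|g\|_2^2\le v_dr^d$ and $v_d\le(2\pi e/d)^{d/2}$, the Cauchy–Schwarz inequality yields

$$\bar V_w\ge\tfrac14(24\pi e\kappa\tau)^{-d/2}.$$

Under this constraint the efficiency is bounded in $d$.

### 4.3 Implementation and Limitations

The rule in Theorem 3 is a discrete low-pass filter applied to local linear estimates with the original bandwidth. Its transfer function approximates $(1-\kappa\tau|\xi|^2)_+/\hat k(\xi)$. This ratio lies in $[0,1]$, so the division by $\hat k$ causes no instability.

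Our rules generally need more fits and wider windows than those of Cheng and Peng, and we give no bound on either. For $p\ne2$ the construction also uses a small pilot factor $\eta$. The expansions hold at interior points as $n\to\infty$ with $d$ and the rule fixed. We make no claim about boundary points or a given finite sample size, and the lower bounds do not cover nonlinear estimators.

## 5 Proofs

Rescaling the covariates, we may assume $B=I$. We write $\hat g(\xi)=\int e^{-i\xi^Tu}g(u)\,du$ and $q=p/(p-1)$. By approximation, the inequality $\|Tg-g\|_p\le\beta_p\tau\|\Delta g\|_p$ extends to Schwartz functions and to $C_c^2$.

**Proof of Theorem 1.** Put $y=x/h$ and $U_i=(X_i-x)/h$. Choose $R$ so that all the functions $k_\eta\{\cdot-t_j(y)\}$ vanish outside the ball $|u|\le R$, and define

$$P_nF=\{nh^df(x)\}^{-1}\sum_iF(U_i).$$

Let $F=F_n$ be deterministic, uniformly bounded and supported in this ball. Then $P_nF$ has mean $\int F+o(1)$ and variance $O\{(nh^d)^{-1}\}$, so

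$$P_nF=\int F+o_P(1). \tag{5.1}$$

Put $z(u)=(1,(u-t)^T)^T$ and $e_1=(1,0,\dots,0)^T$. The fit at $x+ht$ with bandwidth $\eta h$ gives $Y_i$ the weight

$$\{nh^df(x)\}^{-1}k_\eta(U_i-t)\,e_1^TS^{-1}z(U_i),\qquad S=P_n\{k_\eta(\cdot-t)zz^T\}.$$

By (5.1), $S\to\mathrm{diag}\{1,2\tau\eta^2,\dots,2\tau\eta^2\}$ in probability. Hence, with probability tending to one, all $N$ fits exist and $\widetilde m_w(x)=\sum_i\ell_iY_i$, where

$$\ell_i=\{nh^df(x)\}^{-1}\big\{L_y(U_i)+o_P(1)\,I(|U_i|\le R)\big\}.$$

The $o_P(1)$ term is uniform in $i$ and does not involve $m$.

Each fit reproduces affine functions, and by (2.1) so does $\widetilde m_w$. Put $r_h(u)=h^{-2}\{m(x+hu)-m(x)-hu^T\nabla m(x)\}$. Then

$$\mathrm E\{\widetilde m_w(x)-m(x)\mid\mathcal X\}=h^2\sum_i\ell_ir_h(U_i)=h^2\Big\{\int L_yr_h+o_P(1)\Big\}. \tag{5.2}$$

Under (A2), $r_h(u)\to u^TM_2(x)u/2$ uniformly on the ball, so (2.2) gives (2.4). The conditional variance is

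$$\sum_i\ell_i^2\nu(X_i)=\sigma_n^2(x)\{P_n(L_y^2)+o_P(1)\},$$

which gives (2.5).

For (ii), partition $\mathbb R^d$ into cubes of side $\epsilon h$, with $\epsilon$ fixed. There are $O(h^{-d})=O(n)$ cubes near $D$, and their expected counts are of order $nh^d$. By Chernoff's inequality and a union bound, all these counts equal $1+o_P(1)$ times their expectations, uniformly. Therefore, uniformly in $x\in D$ and in uniformly bounded $F$ supported in the ball,

$$\Big|P_nF-\int F\Big|\le o_P(1)+C\int\sup_{|v|\le\epsilon\sqrt d}|F(u+v)-F(u)|\,du.$$

The functions needed for (5.2) are translates of $k_\eta$ multiplied by functions that are uniformly bounded and uniformly Lipschitz on the ball. Since $K$ is continuous almost everywhere, the last integral tends to zero with $\epsilon$, uniformly over these functions. Thus (5.2) holds uniformly in $x\in D$ and in $m$.

With $g(y)=h^{-2}m(hy)$, we have $\int L_yr_h=(Tg-g)(y)$ and $\Delta g(y)=(\Delta m)(hy)$. This proves (2.6) for $\kappa=\beta_p(w)$.

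Conversely, fix $0\neq g\in C_c^\infty$. Choose a sublattice of the period lattice so sparse that the corresponding translates of the $R$-neighborhood of $\mathrm{supp}\,g$ are disjoint. Let $m_n(x)=h^2\sum_zg(x/h-z)$, summed over the lattice points $z$ for which this translate lies in $h^{-1}D$. The Hessians of $m_n$ are uniformly bounded, and $\|\Delta m_n\|_p$ is bounded away from zero. Inserting $m_n$ in (2.6) and using the uniform version of (5.2) gives $\|Tg-g\|_p\le\kappa\tau\|\Delta g\|_p$. ∎

The next two lemmas let us pass from an ideal kernel to a rule.

**Lemma 1.** Let $1<p<\infty$. Let $L_y$ and $L'_y$ be bounded measurable families that satisfy (2.2) and vanish for $|u|>R$. Then $\beta_p(L)<\infty$, and

$$|\beta_p(L)-\beta_p(L')|\le C(d,p,R)\,\tau^{-1}\sup_y\|L_y-L'_y\|_q.$$

*Proof.* Put $r(y,u)=g(y+u)-g(y)-u^T\nabla g(y)$, so that $(Tg-g)(y)=\int L_y(u)r(y,u)\,du$. We use the Calderón–Zygmund inequality $\|\partial_i\partial_jg\|_p\le C\|\Delta g\|_p$ (Stein, 1970, Chapter III). With Taylor's formula it gives $\|r(\cdot,u)\|_p\le C\|\Delta g\|_p$ for $|u|\le R$. By Hölder's inequality in $u$ and Fubini's theorem,

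$$\Big\|\int_{|u|\le R}E_y(u)r(y,u)\,du\Big\|_{L^p(dy)}\le C\sup_y\|E_y\|_q\,\|\Delta g\|_p.$$

Take $E_y=L_y$ and then $E_y=L_y-L'_y$. ∎

**Lemma 2.** Let $1<p<\infty$ and $\eta\in(0,1]$. Let $\omega$ be a compactly supported finite signed measure with the moments in (2.1), and put $L=\omega*k_\eta$. For every $\epsilon>0$ there is a fixed-grid rule with pilot factor $\eta$ such that

$$\beta_p(w)\le\beta_p(L)+\epsilon,\qquad\sup_yV_w(y)\le\|L\|_2^2+\epsilon.$$

*Proof.* We use the interpolation scheme of Cheng and Peng. Tile $\mathbb R^d$ by half-open cubes of side $2\delta$ with vertices in $2\delta\mathbb Z^d$. For $z\in\mathbb R^d$, let $Q_z$ be the signed measure given by the tensor-product quadratic interpolation weights at $z$, on the $3^d$ points of $\delta\mathbb Z^d$ in the closure of its cube. This measure integrates each quadratic polynomial to its value at $z$. It has total variation at most $(5/4)^d$, and is supported within distance $2\delta\sqrt d$ of $z$.

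Define a measure $w_y$ by

$$\int F\,dw_y=\iint F(z-y)\,Q_{y+t}(dz)\,\omega(dt).$$

It is carried by boundedly many points of $\delta\mathbb Z^d-y$, is measurable and $2\delta$-periodic in $y$, and has the same moments as $\omega$ up to order two. It is therefore a fixed-grid rule. For every $1\le s<\infty$,

$$\sup_y\|L_y-L\|_s\le(5/4)^d\|\omega\|_{TV}\sup_{|v|\le2\delta\sqrt d}\|k_\eta(\cdot-v)-k_\eta\|_s\to0\qquad(\delta\to0).$$

Use this with $s=2$ for the variance, and with $s=q$ in Lemma 1. ∎

For the lower bounds we reduce to a single kernel. Let $\bar L$ be the average of $L_y$ over a period cell. Conjugating $T$ by the translation through $z$ replaces $L_y$ by $L_{y+z}$ and preserves (2.3). Averaging over $z$, by the inequalities of Minkowski and Jensen, gives

$$\beta_p(\bar L)\le\beta_p(w),\qquad\|\bar L\|_2^2\le\bar V_w. \tag{5.3}$$

This holds also for $p=\infty$.

**Proof of Theorem 3.** Put $P(\xi)=(1-\kappa\tau|\xi|^2)_+$. By Plancherel's theorem, a single kernel $L$ has $\beta_2(L)\le\kappa$ if and only if

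$$|1-\hat L(\xi)|\le\kappa\tau|\xi|^2\quad\text{for all }\xi. \tag{5.4}$$

This forces $|\hat L|\ge P$. The transform of $\bar L$ is entire and not identically zero, so it cannot vanish outside a ball. Thus $\|\bar L\|_2^2>V_d(\kappa)$, and (5.3) proves (i).

For (ii), let $U$ have density $k$, so that $\hat k(\xi)=\mathrm E\cos(\xi^TU)$. Then

$$1-\tau|\xi|^2<\hat k(\xi)\le1\quad(\xi\ne0),\qquad\hat k(\xi)\ge1-\tau|\xi|^2+c|\xi|^4\quad\text{near }0, \tag{5.5}$$

for some $c>0$. In particular $\hat k>0$ on the ball $\Omega=\{\kappa\tau|\xi|^2\le1\}$. The function $\rho_0=P/\hat k$, extended by zero outside $\Omega$, is even and continuous. It equals one at the origin and lies in $[0,1)$ elsewhere.

Fix $\epsilon'>0$. Convolve $\min(1,\rho_0+2\epsilon')$ with an even mollifier so narrow that the result lies between $\min(1,\rho_0+\epsilon')$ and $\min(1,\rho_0+3\epsilon')$. Multiply by a fixed even smooth cutoff, with values in $[0,1]$, which equals one on $\Omega$ and has compact support in $\{\hat k>0\}$. Call the product $\rho$.

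Then $\rho=1$ near the origin, $1-\kappa\tau|\xi|^2<\rho\hat k\le1$ for $\xi\ne0$, and $\rho\hat k\to P$ in $L^2$ as $\epsilon'\to0$. Together with (5.5), this shows that for each $R$ there is $c_R>0$ with

$$|1-\rho(\xi)\hat k(\xi)|\le\kappa\tau|\xi|^2-c_R|\xi|^4,\qquad|\xi|\le R. \tag{5.6}$$

Let $W$ be the real even Schwartz function with $\hat W=\rho$. Let $\omega_J$ put mass $J^{-d}W(t)$ at each $t\in J^{-1}\mathbb Z^d$ with $|t|\le J$. These measures are even and have bounded total variations. As $J\to\infty$, $\hat\omega_J\to\rho$ locally uniformly, together with all derivatives. In particular, the moments of $\omega_J$ up to order two converge to those in (2.1) with $\eta=1$. Adding an even signed measure on $\{-1,0,1\}^d$ of total variation $o(1)$ makes these moments exact. We keep the name $\omega_J$ for the corrected measure, which is a moving rule.

Now $\hat\omega_J-\rho$ vanishes at the origin together with its derivatives of order at most three, and its fourth derivatives tend to zero locally uniformly. Hence $|\hat\omega_J-\rho|\le o(1)|\xi|^4$ on each ball. Choose $R$ with $\kappa\tau R^2\ge1+\sup_J\|\omega_J\|_{TV}$. For large $J$, the kernel $\omega_J*k$ satisfies (5.4) on $|\xi|\le R$ by (5.6), and elsewhere by the choice of $R$.

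By dominated convergence, $\|\omega_J*k\|_2^2\to(2\pi)^{-d}\|\rho\hat k\|_2^2$. This limit is less than $V_d(\kappa)+\epsilon$ when $\epsilon'$ is small, which proves the first assertion of (ii). If $\kappa>1$, apply that assertion with a slightly smaller $\kappa$ and a smaller $\epsilon$, and then use Lemma 2. ∎

Since $v_d^{1/d}$ is of exact order $d^{-1/2}$, Theorem 3 implies Theorem 2 for $p=2$. From now on $p\ne2$, and we put

$$\gamma=2a_p\in(0,1),\qquad\alpha=\frac1{1-\gamma}.$$

We use the following known fact (Liskevich and Perel'muter, 1995; see also Carbonaro and Dragičević, 2020, Section 6).

> **(H)** If $z\neq0$ and $|\arg z|\le\arccos|1-2/p|=\pi\gamma/2$, then convolution with $(4\pi z)^{-d/2}e^{-|u|^2/(4z)}$ is a contraction on complex $L^p(\mathbb R^d)$, for every $d$.

This kernel has Fourier transform $e^{-z|\xi|^2}$ and $L^1$ norm $(|z|/\mathrm{Re}\,z)^{d/2}$.

The key step is to mix these contractions so that the mixture is extremely close to $1/|\xi|^2$ at high frequencies. The weight $\cos^2y/\cosh^2\lambda$ used below is modeled on one-sided band-limited approximation; see Vaaler (1985).

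**Lemma 3.** There is a probability measure $\mu$ on the rays $\arg z=\pm\pi\gamma/2$, invariant under conjugation, such that $\varphi(s)=\int e^{-zs}\mu(dz)$ satisfies

$$|1-s\varphi(s)|\le C\exp(-cs^\alpha),\qquad s\ge0.$$

The measure and the constants $c,C>0$ depend only on $\gamma$.

*Proof.* Using principal powers, define for $\lambda>0$ and $s\ge0$

$$I(\lambda,s)=\int_{\mathbb R}e^{-s(iy)^\gamma}\cos^2y\,\frac{\lambda\,dy}{\pi(\lambda^2+y^2)},\qquad\Phi(s)=\int_0^\infty\frac{I(\lambda,s)}{\cosh^2\lambda}\,\gamma\lambda^{\gamma-1}d\lambda.$$

Then $|I|\le1$, and $\Phi$ is the Laplace transform of a finite positive measure on the two rays. This measure is invariant under conjugation and has mass $\Phi(0)>0$. It suffices to prove the bound for $\Phi$, since we may then take $\varphi(s)=\Phi\{s/\Phi(0)\}/\Phi(0)$. As $\Phi$ is bounded, we may assume $s\ge3$. Put $A=(s/3)^\alpha\ge1$, so that $sA^\gamma=3A$.

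Suppose that $\lambda\le A/2$. With $\zeta=iy$, the integrand of $I$ is

$$\frac{\lambda\,e^{-s\zeta^\gamma}\cosh^2\zeta}{\pi(\lambda^2-\zeta^2)}.$$

It is $O(|\zeta|^{-2})$ at infinity in the strip $0\le\mathrm{Re}\,\zeta\le A$. Move the line of integration to $\mathrm{Re}\,\zeta=A$. The only pole crossed is $\zeta=\lambda$, and it contributes $e^{-s\lambda^\gamma}\cosh^2\lambda$.

On the new line, $|\cosh^2\zeta|\le e^{2A}$ and $|\lambda^2-\zeta^2|\ge3|\zeta|^2/4$. Also $\mathrm{Re}\,\zeta^\gamma\ge A^\gamma$, because concavity of $\log\cos$ gives $\cos(\gamma t)\ge\cos^\gamma t$ for $|t|<\pi/2$. Hence

$$|I(\lambda,s)-e^{-s\lambda^\gamma}\cosh^2\lambda|\le\frac{4\lambda}{3A}\,e^{2A-sA^\gamma}\le e^{-A}.$$

For $\lambda>A/2$ we use only $|I|\le1$. Since $1/s=\int_0^\infty e^{-s\lambda^\gamma}\gamma\lambda^{\gamma-1}d\lambda$, we obtain

$$\Big|\Phi(s)-\frac1s\Big|\le e^{-A}\int_0^\infty\frac{\gamma\lambda^{\gamma-1}}{\cosh^2\lambda}\,d\lambda+\int_{A/2}^\infty\frac{\gamma\lambda^{\gamma-1}}{\cosh^2\lambda}\,d\lambda+\frac{e^{-s(A/2)^\gamma}}s\le Ce^{-A}.$$

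Thus $|1-s\Phi(s)|\le Cse^{-A}\le C'e^{-A/2}$. ∎

**Proof of Theorem 2(i).** We build an ideal kernel, make its support compact, and then discretize it.

*Step 1: the ideal kernel.* Put $\psi(s)=1-s\varphi(s)$ and $\lambda=\max(1,\kappa/2)$, so that $2\lambda-1<\kappa$. For $J>0$ define $G_0$ by

$$\hat G_0(\xi)=\lambda\varphi(\lambda\tau|\xi|^2)-(\lambda-1)e^{-J\tau|\xi|^2}.$$

By Lemma 3 and (H), $G_0$ is real, even and integrable, $\int G_0=1$, and convolution with $G_0$ has norm at most $2\lambda-1$ on $L^p$.

Let $\delta_0$ be the unit mass at the origin. The distribution $L_0=\delta_0+\tau\Delta G_0$ has Fourier transform

$$\hat L_0(\xi)=\psi(\lambda\tau|\xi|^2)+(\lambda-1)\tau|\xi|^2e^{-J\tau|\xi|^2}.$$

The second term tends to zero in $L^2$ as $J\to\infty$. For the first, Lemma 3 gives

$$\int\psi(\lambda\tau|\xi|^2)^2d\xi\le C^2(\lambda\tau)^{-d/2}v_d\,(2c)^{-d/(2\alpha)}\,\Gamma\Big(1+\frac d{2\alpha}\Big).$$

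Now $\lambda\ge\kappa/2$ and $1/2-1/(2\alpha)=a_p$. By Stirling's formula there is $C_p$, depending only on $p$, such that for large $J$

$$\|L_0\|_2^2<\{C_p(\kappa\tau)^{-1/2}d^{-a_p}\}^d. \tag{5.7}$$

*Step 2: compact support.* Take a radial $L_*\in C_c^\infty$ with integral one, and let $E$ be the radial fundamental solution of $\Delta E=\delta_0$. By the mean value property, the integrable function $G_*=\tau^{-1}(E*L_*-E)$ has compact support. It satisfies $\delta_0+\tau\Delta G_*=L_*$.

The difference $F=G_0-G_*$ is integrable, so $\hat F$ is bounded. Moreover $\tau|\xi|^2\hat F=\hat L_*-\hat L_0\in L^2$. Thus $F\in L^1\cap W^{2,2}$.

By truncation and mollification, choose an even $F_1\in C_c^\infty$ arbitrarily close to $F$ in both norms. Adding a small multiple of a fixed even bump, we may arrange that $\int F_1=\int F$. Put

$$G_1=G_*+F_1,\qquad L_1=\delta_0+\tau\Delta G_1=L_*+\tau\Delta F_1\in C_c^\infty.$$

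Since $G_1$ has compact support and integral one, $L_1$ satisfies (2.2). Also $L_1*g-g=\tau G_1*\Delta g$, so

$$\beta_p(L_1)\le2\lambda-1+\|F_1-F\|_1,\qquad\|L_1-L_0\|_2=\tau\|\Delta(F_1-F)\|_2.$$

We can therefore ensure that $\beta_p(L_1)<\kappa$ and that $L_1$ satisfies (5.7).

*Step 3: discretization.* The measure $\omega_\eta$ with density $L_1-\eta^2\tau\Delta L_1$ has the moments in (2.1). The kernels $\omega_\eta*k_\eta$ satisfy (2.2), are supported in a common ball, and converge uniformly to $L_1$ as $\eta\to0$. By Lemma 1, for small $\eta$ they have $\beta_p<\kappa$ and satisfy (5.7). Fix such an $\eta$ and apply Lemma 2. ∎

**Proof of Theorem 2(ii).** By (5.3) it suffices to bound $\|\bar L\|_2^2$ from below, given $\beta_p(\bar L)\le\kappa$. Define the entire function

$$\Psi(s)=\int\bar L(u)e^{-s|u|^2}du,$$

and put $\theta=\arcsin|1-2/p|=\pi/(2\alpha)$. We show that the bias constraint controls $\Psi$ on the sector $|\arg s|\le\theta$, and then apply the maximum principle.

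As in the work of Weissler (1979) and Epperson (1989), we test against complex Gaussians. For $r>0$ and real $t$ with $|t|\le(pq)^{-1/2}$, let

$$a=r(p^{-1}+it),\qquad a'=r(q^{-1}-it),\qquad g(y)=e^{-a|y|^2},\qquad v(y)=e^{-a'|y|^2}.$$

Since $a+a'=r$,

$$\int g(y+u)v(y)\,dy=(\pi/r)^{d/2}e^{-s|u|^2},\qquad s=\frac{aa'}r=r\Big\{\frac1{pq}+t^2+it\Big(\frac1q-\frac1p\Big)\Big\}.$$

At $t=\pm(pq)^{-1/2}$ we have $|s|=r(pq)^{-1/2}$ and $|\sin(\arg s)|=|1-2/p|$, and the two arguments have opposite signs. So, as $r$ and $t$ vary, $s$ takes every nonzero value with $|\arg s|\le\theta$. Note also that $|a|\le r\le pq|s|$.

We have $|g|^p=|v|^q=e^{-r|y|^2}$ and $\Delta g=(4a^2|y|^2-2da)g$. Under the probability density proportional to $e^{-r|y|^2}$, the variable $2r|y|^2$ is $\chi_d^2$. Put $\chi_*=\{\mathrm E(\chi_1^2)^p\}^{1/p}$. Minkowski's inequality gives

$$\|\Delta g\|_p\|v\|_q\le(\pi/r)^{d/2}\,2rd\,(1+\chi_*).$$

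Apply the bias constraint to the real and imaginary parts of $g$, and integrate against $v$. By Hölder's inequality,

$$|\Psi(s)-1|\le A_p\kappa\tau d\,|s|,\qquad|\arg s|\le\theta, \tag{5.8}$$

where $A_p=4pq(1+\chi_*)$. On the other hand, the Cauchy–Schwarz inequality gives

$$|\Psi(s)|\le\|\bar L\|_2\Big(\frac\pi{2\,\mathrm{Re}\,s}\Big)^{d/4},\qquad\mathrm{Re}\,s>0. \tag{5.9}$$

On the truncated sector $\{|\arg\zeta|\le\theta,\ |\zeta|\le d^{1/\alpha}\}$ consider

$$Z(\zeta)=\Psi\Big(\frac\zeta{A_p\kappa\tau d}\Big)\frac{\exp\{2(2\zeta)^\alpha\}}{1+\zeta}.$$

This function is continuous on the truncated sector and holomorphic in its interior. On the two straight sides $\zeta^\alpha$ is purely imaginary, so (5.8) gives

$$|Z(\zeta)|\le\frac{1+|\zeta|}{|1+\zeta|}\le\sqrt2.$$

At the interior point $\zeta=1/2$, however, (5.8) gives $|Z(1/2)|\ge e^2/3>\sqrt2$. By the maximum principle, $|Z|>1$ at some point of the arc $|\zeta|=d^{1/\alpha}$.

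At that point $|1+\zeta|\ge1$ and $\mathrm{Re}\,\zeta\ge d^{1/\alpha}\cos\theta$. Hence (5.9) yields

$$1\le\|\bar L\|_2\Big(\frac{\pi A_p\kappa\tau\,d^{1-1/\alpha}}{2\cos\theta}\Big)^{d/4}\exp(2^{\alpha+1}d).$$

Since $1-1/\alpha=2a_p$, squaring gives (2.8) with

$$c_p=\exp(-2^{\alpha+2})\Big(\frac{2\cos\theta}{\pi A_p}\Big)^{1/2}.\qquad∎$$
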